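# A short proof of the Tanaka–Wakuta theorem on Markov games with the average reward criterion

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Tanaka and Wakuta [9] extended White's successive approximations [10] to zero-sum Markov games with compact metric state and action spaces, continuous reward and weakly continuous transitions. They proved uniform convergence to a solution of the average reward equation, provided that a fixed state $s_0$ is occupied after $m$ steps with probability at least $\alpha>0$, for all initial states and all Markov policies. Their proof rests on three quoted lemmas, including a measurable selection theorem. The shortest route known to me for results of this kind shows that the $m$th power of the value operator $T$ contracts the span seminorm. See [4] and [7, §8.5] for one player, and [2] for a damped version for games with finitely many states.

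This note derives the theorem from one fact: the map

$$f\longmapsto T^mf-\alpha f(s_0)$$

is a contraction in the ordinary supremum norm. The fact follows from a one-sided estimate along pure policies, which are read off from a finite open cover of the state space. No selection theorem, minimax theorem or ergodicity coefficient is needed. The proof allows any continuous initial function and gives a geometric error bound. It also shows that a solution exists, which is a standing hypothesis in [9].

The ingredients have precedents. For one player and $m=1$, removing the mass $\alpha$ at $s_0$ is Ross's reduction to a discounted problem [8]; see also [5, Chapter 3]. A one-step subtraction of this kind is used in [1] to analyse a relative iteration. Kurano [6] introduced a multistep contraction property for the one-player optimality equation, so I claim no priority for passing to $m$ steps. Inequality (2.3) below is standard; for finite games see [3, Lemma 1]. The contribution here is the short, self-contained proof of the theorem of [9] built from these ideas.

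## 2. Preliminaries

The game has a state space $S$, action spaces $A$ and $B$, a reward $r$ and a transition kernel $q$. As in [9], we suppose that

1. $S$, $A$ and $B$ are nonempty compact metric spaces;
2. $r$ is continuous on $S\times A\times B$;
3. $q(\cdot\mid s,a,b)$ is weakly continuous in $(s,a,b)$.

Let $C(S)$ be the space of continuous real functions on $S$, with the supremum norm $\|\cdot\|$. Condition 3 says that

$$Qf(s,a,b)=\int_S f(s')\,dq(s'\mid s,a,b)$$

is continuous for every $f\in C(S)$. Let $P_A$ and $P_B$ be the sets of Borel probability measures on $A$ and $B$, and put

$$Tf(s)=\sup_{\mu\in P_A}\inf_{\lambda\in P_B}\iint (r+Qf)(s,a,b)\,d\mu(a)\,d\lambda(b). \tag{2.1}$$

(One may write $\max\min$ here, as in the recursion of [9]. The infimum is attained at a point mass, and it is an upper semicontinuous function of $\mu$ on the weakly compact set $P_A$. The proof does not use attainment.)

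The average reward equation is

$$d+u=Tu,\qquad d\in\mathbb R,\quad u\in C(S). \tag{2.2}$$

Clearly $T(f+c)=Tf+c$ for every constant $c$. In particular, a constant may be added to $u$ in (2.2).

**LEMMA.** *Under conditions 1–3, $T$ maps $C(S)$ into itself, and for $f,g\in C(S)$ and $s\in S$,*

$$Tf(s)-Tg(s)\le\sup_{a,b}Q(f-g)(s,a,b). \tag{2.3}$$

*In particular, $\|Tf-Tg\|\le\|f-g\|$.*

**PROOF.** If one integrand in (2.1) exceeds another by at most $c$ throughout $A\times B$, the same holds for the resulting values of $\sup\inf$. This gives (2.3). With $F=r+Qf$, it also gives

$$|Tf(s)-Tf(t)|\le\sup_{a,b}|F(s,a,b)-F(t,a,b)|.$$

Since $F$ is uniformly continuous on the compact space $S\times A\times B$, the function $Tf$ is continuous. ∎

## 3. Convergence of the successive approximations

Markov policies of length $m$ are sequences $\pi=(\mu_1,\dots,\mu_m)$ and $\sigma=(\lambda_1,\dots,\lambda_m)$ of Borel maps $\mu_i:S\to P_A$ and $\lambda_i:S\to P_B$. They determine the kernels

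$$K_i(E\mid s)=\iint q(E\mid s,a,b)\,\mu_i(s)(da)\,\lambda_i(s)(db)$$

and the $m$-step law $q^{(m)}(\cdot\mid s,\pi,\sigma)=(K_1\cdots K_m)(\cdot\mid s)$. A kernel acts on bounded Borel functions by $Kh(s)=\int h\,dK(\cdot\mid s)$.

The following is the hypothesis of [9], where our $m$ is written $u+1$.

**ASSUMPTION.** For some integer $m\ge1$, some $\alpha\in(0,1]$ and some $s_0\in S$,

$$q^{(m)}(\{s_0\}\mid s,\pi,\sigma)\ge\alpha \tag{3.1}$$

for all $s\in S$ and all Markov policies $\pi,\sigma$ of length $m$.

**THEOREM.** *Suppose that conditions 1–3 and the Assumption hold. Then (2.2) has exactly one solution $(d,u)$ with $u(s_0)=0$. For any $v_0\in C(S)$, define*

$$V_n=Tv_{n-1},\qquad d_n=V_n(s_0),\qquad v_n=V_n-d_n\qquad(n\ge1). \tag{3.2}$$

*Then $d_n\to d$, and $v_n\to u$ uniformly. More precisely, for $n\ge1$ and with $0^0=1$,*

$$|d_{n+1}-d|\le\|v_n-u\|\le2(1-\alpha)^{\lfloor n/m\rfloor}\|v_0-u\|. \tag{3.3}$$

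The sequence considered in [9] is the one with $v_0=T0$.

**PROOF.** *Contraction.* Define $G:C(S)\to C(S)$ by $Gf=T^mf-\alpha f(s_0)$. We claim that

$$\|Gf-Gg\|\le(1-\alpha)\|f-g\|. \tag{3.4}$$

Fix $f,g\in C(S)$ and $\varepsilon>0$. By the Lemma, the sets

$$U_{a,b}=\{s\in S:\ Tf(s)-Tg(s)<Q(f-g)(s,a,b)+\varepsilon\},\qquad (a,b)\in A\times B,$$

are open and cover $S$. List a finite subcover, and let $(a(s),b(s))$ be the label of the first listed set that contains $s$. The maps $a(\cdot)$ and $b(\cdot)$ are Borel and take finitely many values. The kernel $K(\cdot\mid s)=q(\cdot\mid s,a(s),b(s))$ satisfies

$$Tf-Tg\le K(f-g)+\varepsilon .$$

For $i=1,\dots,m$, let $K_i$ be the kernel obtained in this way from the pair $T^{m-i}f$, $T^{m-i}g$. Kernels preserve order and constants, so substituting each of these inequalities into the preceding one gives

$$T^mf-T^mg\le K_1\cdots K_m(f-g)+m\varepsilon .$$

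The product $K_1\cdots K_m$ is the $m$-step law of a pair of pure Markov policies. By (3.1), from every initial state it consists of a mass $\alpha$ at $s_0$ and a nonnegative measure of total mass $1-\alpha$. Hence

$$T^mf-T^mg\le\alpha(f-g)(s_0)+(1-\alpha)\|f-g\|+m\varepsilon .$$

Letting $\varepsilon\to0$ gives $Gf-Gg\le(1-\alpha)\|f-g\|$. Exchanging $f$ and $g$ proves (3.4).

*Convergence.* Let $(d,u)$ be any solution of (2.2) with $u(s_0)=0$. Write $n=km+j\ge1$ with $0\le j<m$. Since $T$ commutes with the addition of constants, the three functions

$$v_n-u,\qquad T^nv_0-T^nu,\qquad e=G^kT^jv_0-G^kT^ju$$

differ only by constants. The first vanishes at $s_0$, so it equals $e-e(s_0)$. By (3.4) and the Lemma,

$$\|v_n-u\|\le2\|e\|\le2(1-\alpha)^k\|v_0-u\|.$$

Also $|d_{n+1}-d|=|Tv_n(s_0)-Tu(s_0)|\le\|v_n-u\|$. This proves (3.3). It proves uniqueness too, because the sequence (3.2) has at most one limit. Since a solution is assumed to exist in [9], the theorem stated there is now proved.

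*Existence.* By (3.4) and Banach's contraction principle, there is exactly one $w\in C(S)$ with $T^mw=w+\alpha w(s_0)$. Put $d=Tw(s_0)-w(s_0)$ and $w'=Tw-d$. Then $w'(s_0)=w(s_0)$, and

$$T^mw'=T(T^mw)-d=Tw+\alpha w(s_0)-d=w'+\alpha w'(s_0).$$

Therefore $w'=w$, that is, $Tw=d+w$. So $d$ and $u=w-w(s_0)$ solve (2.2). ∎
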